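# Counting Bits along Fisher–Rao Geodesics: A Valid and Nearly Tight Code Length for Statistical Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical reflow preserves the distribution that a categorical flow generates, yet it is reported to lower the Text8 score from 1.83 to 1.26 bits per character. We ask which integrals along Fisher–Rao geodesics actually measure bits. The variational score in use does not. A field that has seen no data scores below one bit per character on every string over 27 letters, while an exactly reflowed field scores infinity. No choice of time weights brings this score within a constant factor of the entropy. We then construct a replacement, the flow-matching error measured in an explicit state-dependent quadratic form. It satisfies Kraft's inequality for every network and has an unbiased estimator that uses one network evaluation. For every data distribution, sequence length and vocabulary size, its minimum lies between the entropy and 5/4 times the entropy. It is exact for binary data and asymptotically exact for large vocabularies. Finally, no valid estimator with subexponentially many evaluations has such a guarantee on all fixed points of reflow.

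## 1 Introduction

Statistical Flow Matching (SFM) [1] generates categorical data by moving noise along Fisher–Rao geodesics toward one-hot vectors. ReSFlow, introduced by Jia et al. [2], adds the reflow procedure of [3] to obtain one-step samples. Both works evaluate language models by a cross-entropy integrated along the geodesics with weight $1/(1-t)$. The weight comes from masked diffusion [4, 5], where the integral is a proven likelihood bound.

However, two findings of [2] are hard to reconcile. Its marginal-preservation theorem says that reflow leaves the generated law unchanged, while its Text8 table credits reflow with 0.57 bits per character. This raises a question: *can a denoising error along Fisher–Rao geodesics certify how well a network compresses data, and what does reflow do to the certificate?*

The usual derivation of a tight bound is unavailable, because geodesic interpolation does not come with a Markov noising process. The paths toward different letters also have different, shrinking supports.

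In this work, we show that the existing score is invalid and that no time weighting makes it both valid and informative. We then express the entropy of the data as an integral over pairs of competing letters. An inequality on the sphere bounds these pairwise terms by a weighted squared error, at the cost of a factor 5/4. The result is a code length that is valid for arbitrary networks and nearly tight before reflow. A query lower bound shows that it has no counterpart for general straight fields.

## 2 Preliminaries

**Notations.** Strings are $a\in[K]^L$ with $K\ge2$. The data law is $q$, its entropy is $H(q)$, and logarithms are natural. As in [1, 2], the token prior $p$ is the image on $\mathbb S^{K-1}_+$ of the uniform law on the simplex under the square-root map. We put $\lambda=1/(1-t)$ and $\omega(\theta)=\theta\cot\theta$. For an interior point $x\in\mathbb S_+^{K-1}$, let

$$\theta_i=\arccos x_i,\qquad \omega_i=\omega(\theta_i),\qquad U_i=\log_x e_i=\frac{\theta_i}{\sin\theta_i}(e_i-x_ix).$$

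Then $|U_i|=\theta_i$, and $\langle U_i,U_j\rangle=-\omega_i\omega_j$ for $i\ne j$. Inside sums over positions $l$, we usually omit the index $l$.

### 2.1 The Geodesic Path

Draw $X_0\sim p^{\otimes L}$. The path $X_t^a$ moves token $l$ at constant speed along the geodesic to $e_{a_l}$, so its velocity is $u_a=(\lambda U_{a_l})_l$. For $A\sim q$ independent of $X_0$, write $X_t=X_t^A$ and $w_{l,i}=\mathbb P(A_l=i\mid X_t)$. The exact SFM field is $v^*=\lambda\sum_iw_iU_i$ at each position.

Call letter $i$ **active** at $(x,t)$ if $\lambda\theta_i<\pi/2$. The true letter is almost surely active.

**Lemma 2.1 (Path density).** *Let $\rho(\theta)=\sin^{2K-3}\theta\cos\theta$. A token moving toward $e_i$ has density $f_t(\theta_i)$ with respect to $p$, where*

$$f_t(\theta)=\lambda\,\frac{\rho(\min\{\lambda\theta,\pi/2\})}{\rho(\theta)}.$$

*The probability $m_t$ that a given wrong letter is active vanishes for $t\ge1/2$. For $t\le 1/2$,*

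$$1-(K-1)\pi^2t^2\le m_t\le e^{-(K-1)\pi^2t^2/4}.$$

### 2.2 Code Lengths and the Variational Score

A function $\ell:[K]^L\to[0,\infty]$ is a **code length** if it satisfies Kraft's inequality, $\sum_ae^{-\ell(a)}\le1$. Every upper bound on the negative log-likelihood of any model is a code length. Moreover,

$$\ell\text{ is a code length}\iff \mathbb E_q\ell\ge H(q)\text{ for every }q.\tag{1}$$

One direction is Gibbs' inequality. For the other, take $q\propto e^{-\ell}$ unless $\ell\equiv\infty$.

Given a field $v$, let $\hat\mu(x,t)$ be the coordinatewise square of $\exp_x((1-t)v(x,t))$. The score of [2] is

$$B_v(a)=\int_0^1\lambda\,\mathbb E\sum_l-\log\hat\mu_{l,a_l}(X_t^a,t)\,dt,\tag{2}$$

and the reported bits per character (BPC) is its test average divided by $L\log2$. Related work is discussed in Appendix A.

## 3 Method

We first show what goes wrong with (2), and then derive its replacement. Complete proofs are in Appendix B.

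### 3.1 Why the Variational Score Fails

Let

$$b_K=\int_0^{1/2}\lambda\log\!\left(1+(K-1)e^{-(K-1)\pi^2t^2/4}\right)dt.$$

**Proposition 3.1 (The score before and after reflow).** *We have $b_{27}<\log2$ and $b_K=O(K^{-1/2}\log^{3/2}K)$.*

1. *The field whose prediction $\hat\mu$ is uniform on the active letters has $B_v(a)\le Lb_K$ for every string $a$.*
2. *The exact SFM field has $\mathbb E_qB_{v^*}\le 2\log_2(\pi)\,Lb_K$ for every $q$.*
3. *Let $(X_0,T(X_0))$ be a deterministic coupling whose target is not a point mass. Its exact field has $B_v(a)=\infty$ for every string $a$.*

On uniformly random text over 27 letters, the exact SFM field therefore scores below 3.31 BPC, although the entropy is 4.75. Reflow trains on deterministic couplings, so an exact reflow sends the same score to infinity.

One might hope to correct the weight. For a Borel measure $\nu$ on $[0,1)$, replace $\lambda\,dt$ in (2) by $\nu(dt)$. The best expected score, divided by the entropy, is then

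$$R_\nu(q)=\frac1{H(q)}\int\sum_lH(A_l\mid X_t)\,\nu(dt).$$

**Theorem 3.2 (No time weighting repairs the score).** *Fix $K\ge2$ and any $\nu$. Over all lengths $L$ and all $q$ with $H(q)>0$,*

$$\inf R_\nu(q)=0\qquad\text{or}\qquad\sup R_\nu(q)=\infty.$$

By (1), a weighting that always gives code lengths has $R_\nu\ge1$. It must therefore overestimate some entropies by arbitrarily large factors, even with perfect predictions.

### 3.2 Entropy as an Integral along Geodesics

For an active letter, define $r_i=-\theta_i^{-1}(\log f_t)'(\theta_i)$. Explicitly,

$$r_i=\frac{(2K-3)(\cot\theta_i-\lambda\cot\lambda\theta_i)+\lambda\tan\lambda\theta_i-\tan\theta_i}{\theta_i}.\tag{3}$$

Set $r_i=0$ for inactive letters, and put

$$D_{ij}=r_i(\theta_i^2+\omega_i\omega_j)+r_j(\theta_j^2+\omega_i\omega_j).$$

**Theorem 3.3 (Geodesic entropy identity).** *For every $q$,*

$$H(q)=\int_0^{1/2}\lambda\,\mathbb E\sum_l\sum_{i<j}D_{ij}\,w_iw_j\,dt.\tag{4}$$

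This identity does not yet give a bound for an imperfect network. For that we would like the integrand to be the minimum conditional expectation of a loss, and any such minimum is concave in $w$.

For $K\ge3$ the integrand need not be concave. Just before letter $j$ becomes inactive, $r_j$ diverges and the dominant term is $r_jw_j\sum_{i\ne j}(\theta_j^2+\omega_i\omega_j)w_i$. This quadratic is indefinite on the simplex whenever two other active letters have different $\omega_i$.

### 3.3 The Geodesic Code Length

We instead find a concave upper bound that is uniformly close. Define

$$k_i=r_i\Big(\theta_i^2+\omega_i\max_{j\ne i}\omega_j\Big).\tag{5}$$

**Lemma 3.4 (Pairwise comparison).** *For any two distinct active letters,*

$$D_{ij}\le k_i+k_j\le\tfrac54D_{ij}.$$

*The first inequality is an equality when $K=2$.*

For a measurable predictor $F(x,t)\in\mathbb R^{L\times K}$, define the **geodesic code length**

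$$C_F(a)=\int_0^{1/2}\lambda\,\mathbb E\sum_l\sum_ik_{l,i}\big(F_{l,i}-\mathbf 1\{a_l=i\}\big)^2\,dt,\tag{6}$$

where $k$ and $F$ are evaluated at $(X_t^a,t)$. One draw of $(t,X_0)$ and one network evaluation give an unbiased estimate.

**Velocity networks.** At each position, a tangent vector has a unique representation $v=\lambda\sum_iF_iU_i$ with $\sum_iF_i=1$. It is

$$F_i=\frac{\sin\theta_i}{\theta_i}\big((1-t)v_i+cx_i\big),$$

with $c$ fixed by the normalization. The exact field gives $F=w$, and $u_a$ gives the one-hot vector. Thus (6) is the flow-matching error $v-u_a$, measured in a different quadratic form.

**Finite values.** The weight $k_i$ diverges as letter $i$ becomes inactive, so $F_i$ should vanish there. The parameterization $F_i=f_t(\theta_i)e^{z_i}/\sum_jf_t(\theta_j)e^{z_j}$ with bounded logits $z$ always gives a finite score (Appendix B.5).

### 3.4 Theoretical Guarantees

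**Theorem 3.5 (Validity and near-tightness).** *Let $K\ge2$ and $L\ge1$.*

1. *For every measurable $F$, we have $\sum_ae^{-C_F(a)}\le1$.*
2. *For every $q$, the exact SFM field minimizes $\mathbb E_qC_F$, and*
$$H(q)\le\mathbb E_qC_w\le\tfrac54H(q).$$
3. *For every $q$,*
$$\mathbb E_qC_w\le\Big(1+\frac{36\log K}{K-1}\Big)H(q)+\frac{2L}{K}.$$
4. *If $K=2$, then $C_w(a)=-\log q(a)$ for every $a$.*

Part 1 does not require the outputs of $F$ to be posteriors of any distribution, or to be consistent across times and positions. When $C_F$ is not identically infinite, it bounds the negative log-likelihood of the model $P_F\propto e^{-C_F}$.

By part 2, reflowing an exact model cannot improve this certificate. Could another estimator do better on straight fields? A **$Q$-query estimator** is a randomized algorithm that receives $a$, evaluates $v$ at no more than $Q$ adaptively chosen pairs $(x,t)$, and returns a nonnegative number with mean $\ell_v(a)$. It is **valid** if $\ell_v$ is a code length for every $v$. A coupling is **straight** if its exact field equals the velocity of its geodesic interpolant almost surely. This is the fixed-point condition $V_{\mathbb S}=0$ of [2].

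**Theorem 3.6 (Straight fields can hide their entropy).** *Let $L\ge2$ and $Q\ge1$. For every valid $Q$-query estimator there is a straight coupling, with source $p^{\otimes L}$, target $q$ and an exact field $v$, such that*

$$H(q)\le\log(2Q),\qquad \mathbb E_q\ell_v\ge\tfrac12(L-1)\log K.$$

One query thus gives a factor 5/4 on all exact unrectified fields. Any constant factor on all exact straight fields requires $K^{\Omega(L)}$ queries.

## 4 Comparison with Reported Text8 Scores

We train no models, but the score of the zero field can be computed directly. For $K=27$ and any string, substituting $u=(1-t)\theta$ in (2) gives

$$\frac{B_0(a)}L=\int_0^{\pi/2}(1-\sin^{52}u)\,\frac{-2\log\cos u}{u}\,du\approx1.272.$$

With linear interpolation and extrapolation, expanding the logarithm gives $\sum_{n\ge1}26/(n^2(n+26))\approx1.497$. The table converts these values to bits.

| Path | Field | Uses data | BPC from (2) |
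|---|---|---|---|
| Linear | LinearFM, as reported in [2] | yes | 2.154 |
| Linear | zero field | no | ≈ 2.159 |
| Spherical | SFM, as reported in [2] | yes | 1.830 |
| Spherical | zero field | no | ≈ 1.836 |
| Spherical | ReSFlow, as reported in [2] | yes | 1.261 |
| Spherical | uniform on active letters | no | < 1 |

Both unrectified baselines lie within 0.01 bits of the zero field. We have not examined the implementation and draw no conclusion about the cause. The last row shows that none of these values is evidence of compression. The FID and SP-MSE results of [2] are unaffected.

## 5 Conclusion

Cross-entropy along Fisher–Rao geodesics does not track entropy to within a constant factor under any time weighting. A suitably weighted flow-matching error does: it is a code length for every network, and its optimum is within 5/4 of the entropy. It is best evaluated before reflow, since a straight field can conceal its entropy from every efficient estimator. Whether another one-query score attains the factor 1 for $K\ge3$ remains open.

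## A Related Work

Tight denoising bounds are known for Gaussian diffusion [6], masking [4, 5], and general discrete Markov noising [7]. Bounds for continuous models of categorical data have been derived for Gaussian interpolants [8], Dirichlet paths [9], and diffusion bridges on the sphere [10]. These use different paths from SFM.

For geodesic paths, [1] also gives a dequantization bound. It requires solving the ODE and integrating a divergence, and Section 3.1 does not concern it. The α-Flow paper [11] states a likelihood bound by half the flow-matching loss plus a parameter-independent constant. On our path, that constant must account for essentially the whole string. Indeed, taking $F$ uniform on the $N$ active letters gives squared velocity error at most $\lambda^2\pi^2\mathbf 1\{N\ge2\}$ per token. By (7) below, the loss is $O(Lb_K)$ on every string. Kraft's inequality then forces a string-independent constant to be at least $L(\log K-o(1))$ as $K\to\infty$.

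Obtaining entropy by differentiating along a family of channels is classical [12, 13]. Aharoni and Pfister [14] give a mismatched version for memoryless noise paths, and Theorem 3.3 belongs to this family of identities. The new step here is the passage to an inequality that holds for arbitrary network outputs and is within a universal factor of the entropy. We know of no earlier simulation-free score with both properties on the Fisher–Rao geodesic path.

Stark et al. [15] observed that conditional paths on the simplex rule out letters early, which is the mechanism behind Proposition 3.1. Franca and Tong [16] criticize a different text metric, generative perplexity.

## B Proofs

### B.1 Geometric and Probabilistic Preliminaries

Write $\Theta$ for the initial angle between a token and its target vertex. Under $p$, each coordinate satisfies $\mathbb P(x_i^2>s)=(1-s)_+^{K-1}$.

**Proof of Lemma 2.1.** On the uniform simplex, one coordinate is independent of the proportions of the others. Hence $\Theta$ has density proportional to $\rho$ and is independent of the direction from the vertex. The geodesic keeps that direction and replaces $\Theta$ by $(1-t)\Theta$. This gives $f_t$.

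Every wrong coordinate is multiplied by $\sin((1-t)\Theta)/\sin\Theta$. This factor is nondecreasing in $\Theta$, because $\omega$ is decreasing, so it lies in $[1-t,\cos(\pi t/2)]$. A letter is active exactly when its coordinate exceeds $\sin(\pi t/2)$. For a wrong letter, an initial coordinate above $\tan(\pi t/2)$ is therefore necessary. When $t\le1/2$, an initial coordinate above $\pi t$ is sufficient. The bounds on $m_t$ follow. ∎

**Lemma B.1.**

(a) *On $[0,\pi/2]$, the function $\omega$ is decreasing and concave, with values in $[0,1]$. On active letters, $r_i$ is a nonnegative, nondecreasing function of $\theta_i$.*

(b) *For $i\ne j$, we have $\omega_i\omega_j\le\theta_i(\pi/2-\theta_i)\le\pi^2/16$ and $|U_i-U_j|\ge\pi/2$.*

(c) *We have $\mathbb P(\tan\Theta>y)\le K/y^2$. For $t\le1/2$, the true letter has $k_i\le\pi(K+\tan\Theta)$.*

*Proof.* (a) Write $\cot\theta=\theta^{-1}-\sum_{n\ge1}c_n\theta^{2n-1}$ and $\tan\theta=\sum_{n\ge1}d_n\theta^{2n-1}$, where $c_n,d_n>0$. Then $\omega=1-\sum c_n\theta^{2n}$ and

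$$r_i=\sum_{n\ge1}\big((2K-3)c_n+d_n\big)(\lambda^{2n}-1)\theta_i^{2n-2}.$$

(b) Since $\theta_j\ge\pi/2-\theta_i$, we have $\omega_i\omega_j\le\omega(\theta_i)\omega(\pi/2-\theta_i)=\theta_i(\pi/2-\theta_i)$. The exponential map of the unit sphere is 1-Lipschitz, and it sends $U_i,U_j$ to points at distance $\pi/2$.

(c) The event $\tan\Theta>y$ implies $\cos^2\Theta<y^{-2}$, which has probability at most $K/y^2$. By (b), $k_i\le(\pi/2)\theta_ir_i$. The function $\cot\theta-\lambda\cot\lambda\theta$ is nondecreasing, so on the active range it is at most $\cot(\pi/(2\lambda))\le1$. For the true letter, $\lambda\theta_i=\Theta$. Hence $\theta_ir_i\le2K+2\tan\Theta$. ∎

### B.2 Proof of Proposition 3.1

**The constant $b_K$.** Put $t_0=(2/\pi)\sqrt{\log K/(K-1)}$. The integrand is at most $2\log K$ before $t_0$, and at most $2e^{-(K-1)\pi^2(t-t_0)^2/4}$ afterwards. This gives the asymptotic bound.

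For $K=27$, use $26\pi^2/4>64$ and put $\varphi(u)=\log(1+26e^{-u^2})$. Since $\varphi$ is decreasing,

$$b_{27}\le\int_0^4\frac{\varphi(u)}{8-u}\,du\le\sum_{n=0}^{15}\frac{\varphi(n/4)}{31-n}.$$

The first twelve values $\varphi(n/4)$ are at most

$$3.296,\ 3.236,\ 3.057,\ 2.761,\ 2.358,\ 1.865,\ 1.320,\ 0.796,\ 0.390,\ 0.153,\ 0.049,\ 0.014,$$

and the last four are at most $0.004$. The sum is below $0.692<\log2$.

**Part 1.** Let $N$ be the number of active letters at a position. Lemma 2.1 and Jensen's inequality give

$$\int_0^1\lambda\,\mathbb E\log N\,dt\le\int_0^{1/2}\lambda\log(1+(K-1)m_t)\,dt\le b_K.\tag{7}$$

The uniform prediction has loss $\log N$, and it is realized by the field $v=\lambda\log_x\sqrt{\hat\mu}$.

**Part 2.** Let $U=\sum_iw_iU_i$ and $s=|U|\le\sum_iw_i\theta_i\le\pi/2$. Then

$$\exp_xU=\frac{\sin s}{s}\Big[\sum_i\frac{w_i\theta_i}{\sin\theta_i}e_i+\Big(\omega(s)-\sum_iw_i\omega_i\Big)x\Big].$$

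The coefficient of $x$ is nonnegative by Lemma B.1(a), so $\hat\mu_i\ge(2w_i/\pi)^2$. When $N=1$, the prediction is exact. Since $H(A_l\mid X_t)\le\mathbb E\log N$,

$$\mathbb E[-\log\hat\mu_{A_l}]\le2\,\mathbb E\log N+2\log(\pi/2)\,\mathbb P(N\ge2)\le2\log_2(\pi)\,\mathbb E\log N.$$

Now apply (7).

**Part 3.** Write $P=p^{\otimes L}$. Let $\phi_t^c$ be the injective map $X_0\mapsto X_t^c$, and let $S_t^c=\phi_t^c(\{T=c\})$.

For $g\in L^1(P)$, the pushforward of $gP$ by $\phi_t^c$ tends to $gP$ in total variation as $t\to0$. For continuous $g$ with compact support in the interior, this follows from the change-of-variables formula. It extends by density, because pushforward is a contraction. Taking $g=1$ and $g=\mathbf 1\{T=c\}$ shows that $\mathbf 1_{S_t^c}\to\mathbf 1\{T=c\}$ in $L^1(P)$.

Choose $b\ne a$ with $P(T=b)>0$, and put $G_t=S_t^b\setminus\bigcup_{c\ne b}S_t^c$. Then $\mathbb P(X_t^a\in G_t)\to P(T=b)>0$. Almost everywhere on $G_t$, the exact field of the coupling is $u_b$, so $\hat\mu$ is the one-hot encoding of $b$. The integrand of (2) is therefore infinite for almost all sufficiently small $t>0$. ∎

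### B.3 Proof of Theorem 3.2

Suppose that $R_\nu\le C<\infty$. Let $q_{n,\varepsilon}$ give mass $\varepsilon$ to the constant string $1^n$ and mass $1-\varepsilon$ to $2^n$. For this law, $\sum_lH(A_l\mid X_t)=nH(A\mid X_t)$.

*Step 1 (Rare strings limit the weight).* Given $A=1^n$, the likelihood ratio $\Lambda=\prod_lf_t(\theta_{l,2})/f_t(\theta_{l,1})$ is positive with probability $m_t^n$. Also

$$H(A\mid X_t)\ge\varepsilon\,\mathbb E\big[\log(1+(1-\varepsilon)\Lambda/\varepsilon)\mid A=1^n\big].$$

Since $H(q_{n,\varepsilon})\sim\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$, Fatou's lemma gives

$$n\int m_t^n\,\nu(dt)\le C\qquad\text{for all }n\ge1.\tag{8}$$

*Step 2 (Evidence arrives faster than exclusion).* Let $Z_t=\int\sqrt{f_t(\theta_1)f_t(\theta_2)}\,dp$. Cauchy–Schwarz on the set where both letters are active gives $Z_t\le m_t$. Put

$$\sigma(\theta)=\partial_tf_t(\theta)\big|_{t=0}=1+(2K-3)\omega(\theta)-\theta\tan\theta.$$

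We have $2(1-Z_t)=\int(\sqrt{f_t(\theta_1)}-\sqrt{f_t(\theta_2)})^2dp$. By Fatou's lemma,

$$\liminf_{t\to0}\frac{1-Z_t}{t^2}\ge\frac18\int(\sigma(\theta_1)-\sigma(\theta_2))^2\,dp=\infty.$$

To see the divergence, restrict to $x_2^2\ge1/2$. There $\sigma(\theta_2)$ is bounded, $\sigma(\theta_1)^2\sim\pi^2/(4x_1^2)$ as $x_1\to0$, and the density of $x_1^2$ is bounded below near zero.

Since $1-m_t=O(t^2)$, for every integer $M\ge1$ there is $t_M>0$ such that $Z_t\le m_t^M$ on $[0,t_M]$.

*Step 3 (Balanced strings are undercounted).* The binary entropy of $w$ is at most $2\sqrt{w(1-w)}\log2$. Thus $H(A\mid X_t)\le Z_t^n\log2$ under $q_{n,1/2}$. Let $\beta=\sup_{t>t_M}m_t$, which is less than 1 by Lemma 2.1. Using (8),

$$R_\nu(q_{n,1/2})\le n\int m_t^{Mn}\,d\nu+n\beta^{n-1}\int m_t\,d\nu\le\frac CM+Cn\beta^{n-1}.$$

Let $n\to\infty$ and then $M\to\infty$. ∎

### B.4 Proof of Theorem 3.3

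For a string $b$, put

$$f_b(x,t)=\prod_lf_t(\theta_{l,b_l}),\qquad W_b=\frac{q(b)f_b}{\sum_cq(c)f_c}.$$

Thus $W$ is the posterior of the whole string. Where $f_b>0$, put $c_b=(\partial_t+u_b\cdot\nabla)\log f_b$.

Fix $a$ with $q(a)>0$ and an interior starting point. Along $X_t^a$ for $0\le t\le1/2$, each $f_b$ is Lipschitz in $t$, and $f_a$ is positive. The weight $W_a$ equals $q(a)$ at $t=0$ and equals $1$ at $t=1/2$. A nonnegative Lipschitz function has derivative zero almost everywhere on its zero set. Summing only over $b$ with $f_b>0$, we therefore obtain

$$-\log q(a)=\int_0^{1/2}\frac{d}{dt}\log W_a\,dt=\int_0^{1/2}\Big[c_a-\sum_bW_bc_b+\sum_bW_b\langle u_b-u_a,\nabla\log f_b\rangle\Big]dt.\tag{9}$$

Now average over $A$ and $X_0$. Along its own path, each factor of $f_a$ equals $\lambda\rho(\Theta_l)/\rho((1-t)\Theta_l)$. Hence $c_a=\lambda\sum_l\sigma((1-t)\Theta_l)$, and

$$|c_a|\le\sum_l(4K+\pi\tan\Theta_l).$$

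This bound is integrable by Lemma B.1(c). Since $\sum_bW_bc_b=\mathbb E[c_A\mid X_t]$, the first two terms of (9) cancel in expectation.

Finally, $\nabla\log f_t(\theta_j)=r_jU_j$. A position with $a_l=i\ne j=b_l$ contributes

$$\lambda r_j\langle U_j-U_i,U_j\rangle=\lambda r_j(\theta_j^2+\omega_i\omega_j)\ge0$$

to the inner product in (9), and the other positions contribute zero. Given $X_t$, the ordered pair $(i,j)$ has weight $w_iw_j$. Tonelli's theorem yields (4). ∎

### B.5 Proofs of Lemma 3.4 and Theorem 3.5

**Proof of Lemma 3.4.** Assume $\theta_i\le\theta_j$, so that $r_i\le r_j$ and $\omega_i\ge\omega_j$. Write $\omega_i^*=\max_{n\ne i}\omega_n$, and put

$$g_i=\omega_i(\omega_i^*-\omega_j),\qquad g_j=\omega_j(\omega_j^*-\omega_i).$$

Both are nonnegative, and both vanish when $K=2$. Direct expansion gives

$$k_i+k_j-D_{ij}=r_i(g_i+g_j)+(r_j-r_i)g_j,$$

$$D_{ij}=r_i|U_i-U_j|^2+(r_j-r_i)(\theta_j^2+\omega_i\omega_j).$$

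The first line proves the lower bound. For the upper bound, we show that each term of the first line is at most one quarter of the corresponding term of the second.

For the second terms,

$$g_j\le\omega_j(1-\omega_j)\le\tfrac14,\qquad \theta_j^2+\omega_i\omega_j\ge\theta_j^2+\omega_j^2=\frac{\theta_j^2}{\sin^2\theta_j}\ge1.$$

For the first terms, Lemma B.1(b) shows that it suffices to prove $g_i+g_j\le\pi^2/16$.

If $\omega_i$ is the largest of all the $\omega_n$, then $g_j=0$ and $g_i\le\omega_i\omega_i^*\le\pi^2/16$.

Otherwise $\omega_i^*=\omega_j^*=:\Omega\le1$, and $g_i+g_j=\Omega(\omega_i+\omega_j)-2\omega_i\omega_j$. This is affine in $\omega_j\in[0,\omega_i]$. Its endpoint values are $\Omega\omega_i\le\pi^2/16$ and $2\omega_i(\Omega-\omega_i)\le1/2<\pi^2/16$. ∎

**Proof of Theorem 3.5.**

*Parts 1 and 2.* Fix any $q$. Given $X_t$, the expected loss at one position is

$$\sum_ik_i(F_i-w_i)^2+\sum_ik_iw_i(1-w_i)=\sum_ik_i(F_i-w_i)^2+\sum_{i<j}(k_i+k_j)w_iw_j.$$

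It is minimized by $F=w$. Inactive letters have $w_i=0$, so Lemma 3.4 and Theorem 3.3 give part 2. In particular, a fixed $F$ satisfies $\mathbb E_qC_F\ge H(q)$ for every $q$. The function $C_F$ does not depend on $q$, so (1) gives part 1.

*Part 3.* Put $\varepsilon=4\log K/(K-1)$. If $\varepsilon>1/36$, the claim follows from part 2, so assume $\varepsilon\le1/36$. Fix a position and let

$$\Delta=\sum_{i<j}(k_i+k_j-D_{ij})w_iw_j.$$

Let $E_t$ be the event that at least two letters are active there and some coordinate exceeds $2\sqrt\varepsilon$. This event is determined by $X_t$.

Outside $E_t$, either only one letter is active and $\Delta=0$, or all coordinates are at most $2\sqrt\varepsilon$. In the latter case, every $n$ satisfies $\theta_n\ge\pi/4$ and $\cot^2\theta_n\le4\varepsilon/(1-4\varepsilon)\le9\varepsilon/2$. Hence $\omega_i\omega_i^*\le9\varepsilon\theta_i^2$, and

$$\Delta\le9\varepsilon\sum_{i<j}D_{ij}w_iw_j.$$

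By (4), these terms contribute at most $9\varepsilon H(q)$ in total.

Let $E$ be the event that some initial coordinate at this position exceeds $\sqrt\varepsilon$. Then $\mathbb P(E)\le K(1-\varepsilon)^{K-1}\le K^{-3}$. We claim that $E_t\subseteq E$. Wrong coordinates only decrease, so outside $E$ an active wrong letter forces $\sin(\pi t/2)<\sqrt\varepsilon$. The true coordinate is then

$$\cos((1-t)\Theta)\le\cos\Theta+\sin(\pi t/2)\le2\sqrt\varepsilon,$$

which proves the claim.

Lemma 3.4 gives $\Delta\le\frac14\sum_ik_iw_i=\frac14\mathbb E[k_{A_l}\mid X_t]$. By Lemma B.1(c),

$$\mathbb E[\mathbf 1_{E_t}\Delta]\le\frac\pi4\,\mathbb E[\mathbf 1_E(K+\tan\Theta)]\le\frac\pi4\Big(\frac1{K^2}+\int_0^\infty\min\{K^{-3},Ky^{-2}\}\,dy\Big)=\frac\pi4\Big(\frac1{K^2}+\frac2K\Big).$$

Since $\int_0^{1/2}\lambda\,dt=\log2$, each position contributes less than $2/K$.

*Part 4.* For $K=2$, Lemma 3.4 gives $\mathbb E_qC_w=H(q)$. Put $Z=\sum_ae^{-C_w(a)}\in(0,1]$ and $P_w=e^{-C_w}/Z$. Then

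$$0=\mathbb E_qC_w-H(q)=\mathrm{KL}(q\,\|\,P_w)-\log Z.$$

Both terms on the right are nonnegative, so $Z=1$ and $P_w=q$. ∎

**Finiteness.** In the parameterization of Section 3.3, suppose $|z|\le M$. At a position with true letter $j$, a wrong letter $i$ has $F_i^2\le F_i\le e^{2M}f_t(\theta_i)/f_t(\theta_j)$. Its expected loss is thus at most $e^{2M}\int k_if_t(\theta_i)\,dp$. The true letter contributes at most $\int k_jf_t(\theta_j)\,dp$. Lemma B.1(c) bounds both integrals uniformly for $t\le1/2$.

### B.6 Proof of Theorem 3.6

Put $N=2Q$, and partition $\mathbb S_+^{K-1}$ into Borel sets $S_1,\dots,S_N$ of equal prior mass. Take any table $G=(G_1,\dots,G_N)$ of strings beginning with letter 1. Couple $X_0$ to $G_j$ when its first token lies in $S_j$. The target $q_G$ has entropy at most $\log N$.

The first token always moves toward $e_1$, by a map that is injective for $t<1$. Hence a function $j(x,t)$ that does not depend on $G$ recovers the index from the interpolant. Set $j=1$ at points that cannot be reached. The field $v_G(x,t)=u_{G_{j(x,t)}}(x,t)$ equals the interpolant's velocity almost surely, so the coupling is straight. Each query to $v_G$ reads one table entry.

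Draw $G_1,\dots,G_N$ and $a$ independently and uniformly among strings beginning with 1. Let $Y$ be the estimator's output on $(v_G,a)$. Validity and (1), applied for each fixed $G$, give $\mathbb EY\ge(L-1)\log K$.

Choose $J$ uniformly in $[N]$, independently of this run, and form $G'$ by replacing $G_J$ with $a$. Run the estimator on $(v_{G'},a)$ with the same internal randomness, and call the output $Y'$. Then $Y'=Y$ unless the first run read entry $J$. Given the first run, this has probability at most $Q/N=1/2$. Outputs are nonnegative, so $\mathbb EY'\ge\frac12\mathbb EY$.

The table $G'$ is independent of $J$, and $a=G'_J$. Given $G'$, the string $a$ therefore has law $q_{G'}$. Consequently some table satisfies $\mathbb E_{q_{G'}}\ell_{v_{G'}}\ge\frac12(L-1)\log K$. ∎

## C Limitations

Theorem 3.5 certifies a code length, and hence a likelihood bound for the model $P_F$. For an imperfect network, $P_F$ need not be the law produced by the ODE or by the one-step sampler. We do not claim that 5/4 is optimal, and we do not bound the variance of the estimator. The weights are derived for the uniform simplex prior of [1, 2]. Theorem 3.6 is a worst-case statement over fixed points of reflow, and it does not assert that reflow started from the independent coupling reaches those fixed points.
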